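# Pre-Query Retention with Bounded Query Arity: A Threshold and a Staircase Law

Claude

*Autonomous unpublished manuscript*

## Abstract

A writer summarizes an $n$-bit record before the query is known. A reader then answers exactly, using the summary and at most $R$ adaptive reads of raw bits. With one read, queries on two coordinates are known to require as much retained state as arbitrary Boolean queries. We ask how the requirement depends on the number $k$ of queried coordinates when several reads are allowed. Call $n$ minus the minimum retained length the *saving*.

For fixed $R$, the saving is $\Theta(\log n)$ when $R<k<2^R$ and $\Theta(\log\log n)$ when $k\ge 2^R$. Arity $2^R+R-1$ is exactly as demanding as the universal workload. For $k=\lfloor n^\alpha\rfloor$ with fixed $0<\alpha<1$, and $\log_2 k<R\le n^{o(1)}$, we prove that the saving is
$$\log_2 n+\bigl(\lfloor 1/\alpha\rfloor+1\bigr)(R-\log_2 k)+o(R).$$
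In this range, the asymptotic value of a read is a whole number of retained bits and is a step function of $\alpha$. The converse cuts memory cells with random sparse parities. The matching encoder uses layers of public random routing. Affine writers save exactly $R$ bits at every arity above $R$.

## 1 Introduction

An agent that stores evidence may not know its next question, but it may know that the question will involve only part of the evidence. This knowledge should reduce the state that it keeps beside a raw archive. The size of the reduction depends on how much the agent can later retrieve.

Singh and Singh (2026) formalize this setting and study two extremes. Their *universal* workload contains every Boolean function of the record. For $1\le R\le n/2$, it permits a saving of $R+\log_2\log_2 n+O(1)$ bits. Their *pair* workload contains every function of two coordinates. It is equivalent to the universal workload at one read, and it needs no retained state at two reads.

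These results leave the intermediate workloads open. How wide must queries be before $R$ reads gain nothing from their locality? How much is a read worth below that width? We study both questions for deterministic, exact schemes with bit reads. The *arity* $k$ bounds the number of coordinates in a query. All logarithms are binary unless written $\ln$.

The paper makes three contributions.

- We locate a threshold at arity $2^R$. For fixed $R\ge2$, the saving falls from $\Theta(\log n)$ to $\Theta(\log\log n)$ between $k=2^R-1$ and $k=2^R$. From arity $2^R+R-1$ onward, the workload is equivalent to the universal one. The case $R=1$ recovers the pair equivalence.
- We determine the saving up to $o(R)$ for $k=\lfloor n^\alpha\rfloor$, fixed $0<\alpha<1$, and $\log k<R\le n^{o(1)}$. When also $R/\log n\to\infty$, each read saves asymptotically two bits for $1/2<\alpha<1$, three bits for $1/3<\alpha\le1/2$, and so on. The law extends to polynomial read budgets away from its jump points.
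- We show that these gains at polynomial arity need both a nonlinear writer and an adaptive reader.

The model, the tree count, and the use of stored offsets come from Singh and Singh (2026). The main new arguments are a dimension-reducing converse and a layered encoder that matches it.

## 2 Related work

**Retention and systematic storage.** Systematic data structures keep an index beside unchanged data (Gál and Miltersen 2007). Help-bit models give a decision tree free information about its input (Nisan, Rudich, and Saks 1999). The universal bounds of Singh and Singh (2026) build on decision-tree capacity (Yıldız 2015). For $2\le R<k<n$, we know of no earlier retention bounds beyond those inherited from the universal workload.

**Decision trees over information systems.** Moshkov studies problems described by $k$ attributes when a tree may test any attribute of a fixed infinite system. The worst-case depth either equals $k$ for all $k$, or lies between $\log(k+1)$ and $O(\log^{1+\epsilon}k)$ for every $\epsilon>0$ (Moshkov 2022, Proposition 1). A memory cell is a finite system of this kind. We fix arity and depth and ask how many records the system can contain. Our Lemma 7 is a finite form of his coverage induction (Moshkov 2022, Lemma 1).

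**Linear access.** Generalized covering radii measure the accesses needed to answer a batch of linear queries from a linear encoding (Elimelech, Firer, and Schwartz 2021). In that model, $k$ independent queries require at least $k$ accesses. Our nonlinear cells allow any $k$ coordinates to be recovered with far fewer reads.

**Sampling and search.** Bukh and Goaoc (2019) examine how far one value of a shatter function controls the growth of a set system. Our converse also uses the reader's trees, following the random-sampling method of Clarkson (1987) and Haussler and Welzl (1987). Our encoder uses weighted alphabetic search (Gilbert and Moore 1959). Its analysis bounds a total cost over hash buckets, an idea familiar from Fredman, Komlós, and Szemerédi (1984).

### 2.1 Imported tools and new statements

| Result | Imported tool | Statement proved here |
|---|---|---|
| Theorem 1 | Coverage induction, tree counting, binary search | Threshold at $2^R$ and equivalence from $2^R+R-1$ |
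| Theorem 2 | Random sampling, tree counting | Cell-size bound from repeated dimension reduction |
| Theorem 3 | Offsets, hashing, alphabetic search | Layered encoder on the full cube |
| Theorem 4 | None beyond those above | Staircase law at polynomial arity |

## 3 Model and resource conventions

A writer maps each record $x\in\{0,1\}^n$ to $B$ bits. The reader receives these bits and a query $f$. It may adaptively read at most $R$ coordinates of $x$, including coordinates on which $f$ does not depend. It must return $f(x)$ for every record. Computation and record-independent public tables are free.

Let $B_k(n,R)$ be the least retained length that supports every Boolean function of at most $k$ coordinates. Define
$$\sigma_k(n,R)=n-B_k(n,R),\qquad \sigma_{\rm all}(n,R)=\sigma_n(n,R).$$
We assume $1\le R<k\le n$, since no state is needed when $k\le R$. Storing all but $R$ raw bits gives $\sigma_k\ge\sigma_{\rm all}\ge R$.

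A set $S\subseteq\{0,1\}^n$ is *feasible* if every query of arity at most $k$ agrees on $S$ with a decision tree of depth at most $R$. Subsets of feasible sets are feasible. A writer is valid exactly when each of its *cells*, the preimages of retained states, is feasible. Hence
$$\sigma_k(n,R)\le\log\max\{|S|:S\text{ feasible}\}.\tag{1}$$
We write $\dim S$ for the dimension of the affine hull of $S$ over $\mathbb F_2$.

We pad trees to full depth $R$. Each leaf is then an *$R$-term*, a conjunction of $R$ literals with repetition allowed. There are at most $(2n)^R$ such terms. As in Singh and Singh (2026), there are at most $n^{2^R-1}2^{2^R}=2^C$ trees, where
$$C=2^R+(2^R-1)\log n\le2^R\log(2n).$$
Their Theorem 3 gives $\sigma_{\rm all}(n,R)\ge R+\log\log n-3$ for $1\le R\le n/2$.

## 4 The arity threshold

**Theorem 1 (Threshold and workload equivalence).** *Let $1\le R<k\le n$.*

1. *If $k<2^R$, then $\lfloor\log(n+1)\rfloor\le\sigma_k(n,R)\le R\log(2n)$.*
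2. *If $k=2^R-1+j$ with $j\ge1$, then every feasible set has dimension less than $C$, and*
$$\sigma_{\rm all}(n,R)\le\sigma_k(n,R)\le\lceil R/j\rceil\log C.$$
3. *If $k\ge2^R+R-1$, then every Boolean function on a feasible set has a depth-$R$ tree. In particular, $\sigma_k(n,R)=\sigma_{\rm all}(n,R)$.*

With two reads, for example, triples permit a saving of $\Theta(\log n)$ and quadruples permit only $\Theta(\log\log n)$. Quintuples are equivalent to arbitrary queries.

A depth-$R$ tree mentions at most $2^R-1$ coordinates. At arity $2^R$, adding one more coordinate to its output gives another legal query. Repeating this step forces the reader to support every parity. Appendix A contains the proof.

### 4.1 Feature codes and the chain encoder

A *feature code* with $s$ anchors and length $N$ is a map $\Phi:\{0,1\}^s\to\{0,1\}^N$ such that $M\Phi(z)=z$ for some $\mathbb F_2$-linear map $M$. For a set $I$ of features, let $D_\Phi(I)$ be the least worst-case number of adaptive feature reads that determines $(\Phi_i(z))_{i\in I}$. Then
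$$N\le n\ \text{ and }\ D_\Phi(I)\le R\text{ for all }|I|\le k\quad\Longrightarrow\quad\sigma_k(n,R)\ge s.\tag{2}$$
To see this, pad $\Phi$ with zeros to length $n$. The writer retains the offset $a=x+\Phi(Mx)$. It lies in $\ker M$, so $n-s$ bits specify it. A raw read of $x_i$ reveals $\Phi_i(Mx)=x_i+a_i$. The reader recovers the queried features and adds their offsets. It thereby obtains every queried coordinate.

A *chain* with $L=2^\ell$ values represents $u\in\{0,\ldots,L-1\}$ by the thresholds $\mathbf 1\{u\ge j\}$ for $1\le j<L$. Every Boolean function of $u$ that vanishes at zero is a sum of thresholds modulo two. This includes the binary digits of $u$, so a chain is a feature code with $\ell$ anchors.

Binary search recovers any $k$ thresholds with $\lceil\log(k+1)\rceil$ reads. Taking $\ell=\lfloor\log(n+1)\rfloor$ proves the lower bound in part 1.

## 5 A converse for wide queries

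Put
$$\kappa=\frac{k}{2R\log(2n)}.$$

**Theorem 2 (Dimension-reducing converse).** *Suppose $\kappa>1$. Let $d\ge k$ be real, and let $\tau$ be the least positive integer with $d\le k\kappa^{\tau-1}$. Every feasible set of dimension at most $d$ satisfies*
$$|S|\le C\left(1+\frac{4d}{k}\Bigl(\frac{2^R}{\kappa}\Bigr)^{\tau-1}\right).\tag{3}$$
*If also $k<2^R$, then the value of $\tau$ for $d=n$ gives*
$$\sigma_k(n,R)\le\log n+\tau(R-\log\kappa).\tag{4}$$

The proof finds a parity of at most $k$ coordinates that is nonconstant on every high-dimensional leaf available to the reader. The reader's tree for this parity must cut the cell into at most $2^R$ pieces of dimension below $d/\kappa$.

After $\tau-1$ rounds, we merge pieces into groups of dimension at most $k$. On such a group, every Boolean function is a legal query, so tree counting applies. Appendix B gives the details.

## 6 An attaining layered encoder

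The integer $\tau$ in (4) charges a full round even when the last round needs to reduce dimension only slightly. The next construction shows that this rounding reflects a real saving.

**Theorem 3 (Layered encoder).** *Let $t,\ell\ge1$ and $b\ge0$ be integers, and put $q=2^\ell$. Suppose that $n\ge6(b+1)q^{t-1}$ and*
$$R\ge b+\log k+\frac{9k}{q}+t\left(\frac{2b}{\ell}+\log\log(2n)+6\right).\tag{5}$$
*Then $\sigma_k(n,R)>\log n+tb-2$. The reader recovers all queried coordinates.*

One *layer* transforms a feature code $\Phi(z)$ of length $N$ into a code $\Psi(u,z)$. The new anchors form a selector $u=(c,v)$, where $c$ has $b$ bits and $v$ has $\ell$ bits. Split $c$ into $m=\lceil b/\ell\rceil$ digits of at most $\ell$ bits. Represent each digit, and also $v$, by its own chain.

For each selector value, fix a public routing table $h_u:\{1,\ldots,N\}\to\{1,\ldots,q\}$. Replace each old feature by $q$ routed features
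$$\Psi_{i,j}(u,z)=\Phi_i(z)\,\mathbf 1\{h_u(i)=j\},\qquad 1\le j\le q.\tag{6}$$
Since $\sum_j\Psi_{i,j}=\Phi_i$, the old anchors remain linear functions of the features. Thus $\Psi$ is a feature code with $b+\ell$ additional anchors and length $N'\le(N+m+1)q$.

For most selector values, a query meets few of the positions that carry old features. The reader can then read those positions directly. For a few selector values, the query meets many of them, and the reader must run the old decoder. Weighted search identifies these few values quickly. Each layer therefore adds $b+\ell$ anchors while reusing almost the same read budget. Appendix C shows that one choice of tables works for every query.

## 7 Asymptotically optimal retention

**Theorem 4 (Staircase law).** *Fix $0\le\beta<\alpha<1$. Let $k=\lfloor n^\alpha\rfloor$ and $R=n^{\beta+o(1)}$. Put*
$$\gamma=\frac{1-\beta}{\alpha-\beta},\qquad t=\lfloor\gamma\rfloor+1.$$
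*Assume that $\beta=0$ or that $\gamma$ is not an integer. As $n\to\infty$,*
$$\sigma_k(n,R)=\begin{cases}R+O(\log\log n),&R\le\log k,\\[2pt] \log n+t\,(R-\log k)+O(R/\log R),&R>\log k.\end{cases}$$

The first read beyond $\log k$ raises the saving from about $\alpha\log n$ to about $\log n$. After that, the saving grows at an asymptotic rate of $t$ bits per read. With $R=\lceil\log^2n\rceil$, arities $n^{0.51}$ and $n^{0.99}$ both permit a saving of $(2+o(1))R$. The universal workload permits only $(1+o(1))R$.

The second line also holds when the reader must output all $k$ coordinates. Our encoders support that task, and the converse applies to it.

At smaller arities the steps become negligible relative to the saving. A product of chains is then asymptotically optimal in the following range.

**Proposition 5 (Subpolynomial arity).** *Let $k=n^{o(1)}$ and $y=\log(k/R)$. If $y/\log\log n\to\infty$ and $R/y\to\infty$, then*
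$$\sigma_k(n,R)=(1+o(1))\,\frac{R\log n}{\log(k/R)}.$$

An *affine* writer is an affine map over $\mathbb F_2$. A *nonadaptive* reader chooses all its addresses from the retained state and the query.

**Proposition 6 (Restricted schemes).** *For every $k>R$, the optimal saving of affine writers is exactly $R$. For $k\ge2R$, the saving with a nonadaptive reader is at most $\log(2^R+R\log n)$.*

Either restriction removes the staircase. Appendix D proves these three statements.

## 8 Limitations

For fixed $R$ and $R<k<2^R$, we determine the order of the saving but not the coefficient of $\log n$. For $2^R\le k<2^R+R-1$, we do not decide whether the workload is exactly equivalent to the universal one. Theorem 4 excludes integer $\gamma$ when $\beta>0$.

The routing tables are obtained probabilistically, and their size can be exponential in $R$. The results concern exact answers, single-bit reads, and logical retained bits. We report no implementation or experiments.

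## 9 Conclusion

The equivalence of pair and universal queries at one read is the first case of a threshold that grows exponentially with the read budget. Below that threshold, locality allows larger savings. At arity $n^\alpha$ and subpolynomial budgets above $\log k$, the asymptotic value of a further read is $\lfloor1/\alpha\rfloor+1$ retained bits. The same integer counts the stages of the converse and the levels of the encoder.

## Appendix A. Proof of the threshold

We identify a term with the set of records that satisfy it.

**Lemma 7 (Isolation).** *If $S$ is feasible and $x\in S$, then $S\cap T=\{x\}$ for some $R$-term $T$.*

*Proof.* Among the $R$-terms containing $x$, choose $T$ with $|S\cap T|$ least. Suppose that $S\cap T$ contains another record $x'$. Conjoin $T$ with a literal that is true at $x$ and false at $x'$. This query has arity at most $R+1\le k$, so a depth-$R$ tree computes it on $S$. The leaf $T'$ reached by $x$ has label one. Hence $x\in S\cap T'\subseteq(S\cap T)\setminus\{x'\}$, contradicting minimality. ∎

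Lemma 7 gives $|S|\le(2n)^R$. With (1) and the chain encoder, this proves part 1 of Theorem 1.

Now let $k=2^R-1+j$ with $j\ge1$, and let $S$ be nonempty and feasible. Let $\mathcal T$ be the set of functions on $S$ computed by depth-$R$ trees. Let $P$ be the space of restrictions to $S$ of $\mathbb F_2$-polynomials of degree at most $j$.

A tree mentions at most $2^R-1$ coordinates. Its sum with a monomial of degree at most $j$ therefore has arity at most $k$. By feasibility, $\mathcal T$ is closed under adding such monomials. Since $0\in\mathcal T$, we obtain $P\subseteq\mathcal T$ and $\dim P\le C$. The affine functions on $S$ form a subspace of $P$ of dimension $\dim S+1$. Thus $\dim S<C$.

By Lemma 7, each singleton indicator on $S$ is a product of $R$ literals. It is therefore a product of $\lceil R/j\rceil$ elements of $P$. Expand each factor in a basis of $P$. The products of $\lceil R/j\rceil$ basis elements then span all functions on $S$, so $|S|\le C^{\lceil R/j\rceil}$. With (1), this proves part 2.

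If $j\ge R$, every singleton indicator belongs to $P$. Then $P$, and hence $\mathcal T$, contains every Boolean function on $S$. This proves part 3. ∎

## Appendix B. Proof of the converse

Put $\lambda=R\log(2n)$. The assumption $\kappa>1$ gives $n\ge k>2\lambda\ge4$. Hence $n\ge k\ge5$ and $\lambda>3$.

**Lemma 8 (Cutting).** *Let $\kappa>1$ and $d\ge k$. A nonempty feasible set of dimension at most $d$ can be partitioned into at most $2^R$ sets of dimension less than $d/\kappa$.*

*Proof.* Call the set $S$. Choose a set $J$ of $\dim S$ coordinates that determines the points of its affine hull. Form $I\subseteq J$ by including each coordinate independently with probability $p=k/(2d)\le1/2$. Let $f_I(x)=\sum_{i\in I}x_i$ modulo two. Markov's inequality gives $\Pr\{|I|>k\}\le1/2$.

Fix an $R$-term $T$ with $d'=\dim(S\cap T)\ge d/\kappa$. On $S\cap T$, the constant one and the coordinates in $J$ span a space of dimension $d'+1$. Choose $J'\subseteq J$ of size $d'$ whose coordinates, together with the constant one, are linearly independent there.

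Condition on $I\setminus J'$. By linear independence, at most one value of $I\cap J'$ makes $f_I$ constant on $S\cap T$. Since $p\le1-p$, this value has probability at most
$$(1-p)^{d'}\le e^{-pd/\kappa}=e^{-\lambda}.$$
There are at most $2^\lambda$ terms, and $(2/e)^\lambda<1/2$. Thus some $I$ with $|I|\le k$ makes $f_I$ nonconstant on every such set $S\cap T$.

A depth-$R$ tree computes this $f_I$ on $S$. Its leaves partition $S$ into at most $2^R$ nonempty sets on which $f_I$ is constant. Each has dimension less than $d/\kappa$. ∎

Apply Lemma 8 to all pieces for $\tau-1$ rounds. The pieces remain feasible. By minimality of $\tau$, the dimension bound exceeds $k$ before each round. We obtain at most $2^{R(\tau-1)}$ pieces of dimension at most
$$r=d/\kappa^{\tau-1}\le k.$$
Also $r\ge1$: if $\tau=1$ then $r=k$, and otherwise $r>k/\kappa=2\lambda$.

Merge the pieces into groups of size $g$, with one possibly smaller group, where
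$$g=\left\lfloor\frac{k+1}{r+1}\right\rfloor\ge\frac{k+1}{2(r+1)}\ge\frac{k}{4r}.$$
The union $U$ of a group is affinely spanned by at most $g(r+1)\le k+1$ points. Hence at most $k$ coordinates distinguish all its records. Every Boolean function on $U$ is therefore the restriction of a legal query. Since $U$ is feasible, tree counting gives $2^{|U|}\le2^C$. There are at most $1+4r2^{R(\tau-1)}/k$ groups, which proves (3).

Finally, let $d=n$ and $k<2^R$. Then $R\ge3$, $2^R/\kappa>1$, and $C/k\le2^R/(2R\kappa)$. Equation (3) yields
$$|S|\le\frac{5Cn}{k}\Bigl(\frac{2^R}{\kappa}\Bigr)^{\tau-1}\le\frac{5n}{2R}\Bigl(\frac{2^R}{\kappa}\Bigr)^{\tau}\le n\Bigl(\frac{2^R}{\kappa}\Bigr)^{\tau}.$$
Equation (1) now gives (4). ∎

## Appendix C. Proof for the layered encoder

We first give the required form of Gilbert–Moore search.

**Lemma 9 (Weighted search).** *Partition the range of a chain into intervals. Suppose a task can be finished with $D_i$ reads once the chain value is known to lie in interval $i$. Then the whole task can be done with $D$ reads, where $2^D\le4\sum_i2^{D_i}$.*

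*Proof.* Put $Z=\sum_i2^{D_i}$ and $D=\lceil\log(2Z)\rceil$. Place consecutive segments of lengths $2^{D_i+1}$ in $[0,2^D)$, in the order of the intervals. Segment $i$ contains an aligned dyadic block of length $2^{D_i}$. This block is a node at depth $D-D_i$ in the binary subdivision of $[0,2^D)$.

The chosen blocks are disjoint and ordered. At each node above the correct block, one threshold read therefore suffices to choose the correct half. The reader identifies interval $i$ within $D-D_i$ reads and then finishes the task. ∎

Say that a feature code has *cost* $A>0$ if
$$2^{D_\Phi(I)}\le A|I|\qquad\text{whenever }1\le|I|\le k.$$

**Lemma 10 (One layer).** *If $\Phi$ has cost $A$, then the tables in (6) can be chosen so that $\Psi$ has cost*
$$2\cdot4^{m+1}\bigl(7e^{6k/q}2^b+A\ln(2N')\bigr).$$

*Proof.* Fix a set $I$ of features of $\Psi$ with $1\le|I|\le k$. Define
$$I_u=\{i:\Psi_{i,h_u(i)}\text{ belongs to }I\},\qquad w(j)=\min\{2^j,Aj\},\qquad Z(I)=\sum_uw(|I_u|).$$
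Note that $w(0)=0$ and $|I_u|\le k$. If $I_u$ is nonempty, direct reading and the cost assumption give $2^{D_\Phi(I_u)}\le w(|I_u|)$.

*The reader.* First suppose that $c$ is known. Call $v$ *active* if $I_{(c,v)}$ is nonempty. Cut the range of $v$ at each of its thresholds that belongs to $I$. Then make every active value a singleton interval. The number of other intervals is at most $|I|+1$ plus the number of active values.

On each of these other intervals, the queried selector features are known and the queried routed features are zero. No further read is needed. At an active value, the reader knows $u$ and can read any old feature $\Phi_i$ at position $(i,h_u(i))$. It finishes with $D_\Phi(I_u)$ reads.

The sum of the weights $2^{D_i}$ in Lemma 9 is thus at most
$$|I|+1+\sum_{v\text{ active}}\bigl(1+2^{D_\Phi(I_{(c,v)})}\bigr)\le2|I|+2\sum_vw(|I_{(c,v)}|).$$
Apply Lemma 9 to $v$. Then apply it to the $m$ digits of $c$, from last to first, with singleton intervals. This gives
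$$2^{D_\Psi(I)}\le2\cdot4^{m+1}\bigl(2^b|I|+Z(I)\bigr).\tag{7}$$

*The tables.* Choose all entries $h_u(i)$ independently and uniformly. For fixed $u$, the variable $X=|I_u|$ is a sum of independent indicators. Its mean satisfies $\mu\le|I|/q\le k/q$, and $\mathbb E\,7^X\le e^{6\mu}$.

Put $Y=w(X)/A$, so that $Y\le X$ and $Y\le2^X/A$. When $X\ge1$,
$$e^Y-1\le Ye^Y\le\frac{(2e)^X}{A}\le\frac{7^X-1}{A}.$$
The inequality between the first and last expressions also holds when $X=0$. Therefore
$$\mathbb E\,e^Y\le1+\frac{e^{6\mu}-1}{A}\le\exp\left(\frac{6e^{6k/q}|I|}{qA}\right).$$
The $2^bq$ selector values have independent tables. Hence
$$\mathbb E\,e^{Z(I)/A}\le\exp\left(6e^{6k/q}2^b|I|/A\right).$$
By Markov's inequality, the bound
$$Z(I)\le|I|\bigl(6e^{6k/q}2^b+A\ln(2N')\bigr)\tag{8}$$
fails with probability at most $(2N')^{-|I|}$. The sum of these probabilities over nonempty $I$ is at most
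$$\left(1+\frac1{2N'}\right)^{N'}-1\le e^{1/2}-1<1.$$
Some tables therefore satisfy (8) for all $I$ with $1\le|I|\le k$. Substitution into (7) proves the lemma. ∎

**Proof of Theorem 3.** Let $L$ be the largest power of two not exceeding $n/(2q^{t-1})$. Start with $b$ identity features and one chain with $L$ values. The reader can read all the identity features and search the chain. Since $2^{\lceil\log(j+1)\rceil}\le2j$ for $j\ge1$, this code has cost $2^{b+1}$.

Apply $t-1$ layers. Because $m\le b$ and $q\ge2$, the final length is at most
$$q^{t-1}(L+b)+(m+1)\sum_{i=1}^{t-1}q^i\le q^{t-1}\bigl(L+3(b+1)\bigr)\le n.$$
The intermediate lengths are also at most $n$. Since $L>n/(4q^{t-1})$, the number of anchors is
$$tb+(t-1)\ell+\log L>tb+\log n-2.$$

Put $A_0=7e^{6k/q}2^b$ and $G=4^{m+2}\ln(2n)$. The initial code has cost $A_0$. By Lemma 10, a layer turns any cost $A\ge A_0$ into cost $GA$. The final code therefore has cost $A_0G^{t-1}$. Moreover,
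$$\log A_0\le b+\frac{9k}{q}+3,\qquad\log G\le\frac{2b}{\ell}+\log\log(2n)+6.$$
By (5), any $k$ features can be recovered within $\log(kA_0G^{t-1})\le R$ reads. Implication (2) completes the proof. ∎

## Appendix D. Proofs of the asymptotic and restricted bounds

**Theorem 4 when $R\le\log k$.** By Theorem 1, every feasible set has dimension less than $C\le k\log(2n)$. For large $n$ we have $\kappa\ge\log(2n)$. Apply (3) with $d=k\log(2n)$, for which $\tau=2$. Since $2^R/\kappa\le2R\log(2n)$,
$$|S|\le2^R\log(2n)\bigl(1+8R\log^2(2n)\bigr).$$
As $R\le\log n$, this gives $R\le\sigma_k(n,R)\le R+O(\log\log n)$.

**The converse when $R>\log k$.** Here $\log\log n=O(\log R)$ and $\kappa=n^{\alpha-\beta+o(1)}$. Consequently,
$$\frac{\log(n/k)}{\log\kappa}\longrightarrow\frac{1-\alpha}{\alpha-\beta}=\gamma-1<t-1.$$
Thus $\tau\le t$ in (4) for large $n$. The quantity $R-\log\kappa$ is positive and equals $R-\log k+O(\log R)$. Hence
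$$\sigma_k(n,R)\le\log n+t(R-\log k)+O(\log R).$$

**The construction when $R>\log k$.** Let $q=2^\ell$ be the least power of two that is at least $(k\log R)/R$. Then $k/q\le R/\log R$ and $q=n^{\alpha-\beta+o(1)}$. Put
$$E=\frac{9k}{q}+t\left(\frac{2R}{\ell}+\log\log(2n)+6\right),\qquad b=\lfloor R-\log k-E\rfloor.$$
We have $E=O(R/\log R)$. If $b<0$, then $R-\log k<E$, and the chain bound in Theorem 1 already gives the claim.

Suppose $b\ge0$. Then (5) holds and $b+1\le R$. It remains to check that $6Rq^{t-1}\le n$ for large $n$. If $\gamma$ is not an integer, then $t-1<\gamma$. The exponent $\beta+(t-1)(\alpha-\beta)$ is then less than one, which suffices.

Otherwise $\beta=0$ and $t-1=1/\alpha\ge2$. Using $k^{t-1}\le n$ and $q\le2(k\log R)/R$, we obtain
$$6Rq^{t-1}\le6Rn\left(\frac{2\log R}{R}\right)^2\le n$$
for large $n$. In both cases, Theorem 3 gives
$$\sigma_k(n,R)>\log n+tb-2=\log n+t(R-\log k)-O(R/\log R).\qquad∎$$

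**Proof of Proposition 5.** The assumptions give $\log k=y+\log R=o(R)$, $\log\kappa=(1-o(1))y$, and $y=o(\log n)$. Thus (4) applies with $\tau=(1+o(1))(\log n)/y$. Since $R/y\to\infty$,
$$\sigma_k(n,R)\le\log n+\tau R=(1+o(1))\frac{R\log n}{y}.$$

For the construction, put $h=\lfloor R/(y+2\log y)\rfloor=(1-o(1))R/y$. Concatenate $h$ independent chains, each with $2^{\lfloor\log(n/h)\rfloor}$ values. Suppose a query contains $k_i$ features of chain $i$. By concavity, the number of reads used by separate binary searches is at most
$$\sum_i\lceil\log(k_i+1)\rceil\le h\log\frac{4k}{h}=h\bigl(y+\log y+2+o(1)\bigr)\le R$$
for large $n$. The code has length at most $n$ and has $h\lfloor\log(n/h)\rfloor=(1-o(1))(R\log n)/y$ anchors. Apply (2). ∎

**Proof of Proposition 6.** A nonempty cell of an affine writer is an affine space of dimension at least $n-B$. A nonempty intersection with an $R$-term has dimension at least $n-B-R$. Lemma 7 therefore forces $n-B\le R$. Storing $n-R$ raw bits attains this bound.

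For a nonadaptive reader, every legal query agrees on each cell $S$ with a function of $R$ coordinates. In particular, $S$ is feasible. Adding an isolating term from Lemma 7 to such a function gives a query of arity at most $2R\le k$. The sum thus again agrees on $S$ with a function of $R$ coordinates.

Starting from zero and adding singleton indicators produces every Boolean function on $S$. There are at most $n^R2^{2^R}$ functions of $R$ coordinates, so $|S|\le2^R+R\log n$. Counting cells gives the stated bound. ∎
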